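# An Elementary Proof of the Binary KL Bound with Samplewise Evaluated CMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the binary KL generalization bound of Hellström and Durisi, which controls the population loss through the training loss and the samplewise evaluated conditional mutual information (e-CMI). The proof starts from the definition of mutual information and uses only a two-term sum and the inequality $\log t\le t-1$. It needs no variational formula, concentration inequality, data-processing inequality, or joint convexity. The disintegrated and affine versions of the bound follow in the same way, with unchanged constants and assumptions. Finally, we use the same lemma to recover the square-root, linear, and interpolation bounds, and to find the smallest e-CMI compatible with given training and population losses.

## 1 Introduction

Information-theoretic generalization bounds express the principle that an algorithm cannot overfit much if its output reveals little about its training data [2, 3]. In the conditional mutual information (CMI) setting of Steinke and Zakynthinou [4], each training example is selected from a pair of candidates, and one measures how much the output reveals about these selections. It suffices to measure what the *losses* reveal, which gives the evaluated CMI (e-CMI). Such bounds can be tightened by treating one example at a time [5, 7] and by disintegration [6].

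Hellström and Durisi [1] combined these ideas into a family of average bounds. Their central result [1, Thm. 4] is an e-CMI counterpart of Seeger's PAC-Bayesian bound [8]. Its proof applies the Donsker–Varadhan formula on a random subset of the examples. The resulting exponential moment is controlled by a concentration inequality for non-identically distributed variables, which rests on a comparison theorem of Hoeffding [9].

Later work has reduced the information term and changed the function that compares the two losses. Examples are the loss-difference, single-loss, and $f$-information bounds of [10, 11], the bounds for non-pointwise losses of [12], and the binary Jensen–Shannon bounds of [13, 14]. In a separate line of work, binary KL inequalities are obtained by data processing [15, 16, 17]. Among these, the reduction to Bernoulli distributions in [15, 16] is closest to our argument.

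**Contributions.** From one weighted inequality for the information density (Lemma 1), we obtain i) the binary KL bound (Theorem 1); ii) its disintegrated and affine versions (Theorem 2); and iii) the best possible bound in terms of the same three averages (Theorem 3), along with the square-root, linear, and interpolation bounds (Corollary 1). The complete proof of Theorem 1, including the lemma, takes three displays in Appendix A.1 and invokes no outside result.

The way we use $\log t\le t-1$ is a classical way to prove the log-sum inequality [18, Thm. 2.7.1], of which Lemma 1 is an integral form. Conditional information densities were used for generalization bounds in [19]. Our contribution is to show that this one step, with the losses as weights, replaces the whole derivation in [1].

### Preliminaries and Notation

Logarithms are natural, $x_+=\max(x,0)$, and any term of the form $0\log(\cdot)$ is zero. The binary KL divergence is
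$$
d(q\,\|\,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
$$
We write $I^{z}(U;V)$ for the mutual information of $U$ and $V$ under their conditional law given $Z=z$. Its mean over $Z$ is $I(U;V\mid Z)$.

**CMI Setting.** The supersample $\widetilde Z\in\mathcal Z^{n\times2}$ has independent entries with law $\mathcal D$, and its columns are labeled $0$ and $1$. The vector $S$ consists of $n$ independent fair bits, and $R$ is the randomness of the algorithm. These three objects are independent. The algorithm $\mathcal A$ receives $\widetilde Z_S=(\widetilde Z_{i,S_i})_{i=1}^n$ and returns $F=\mathcal A(\widetilde Z_S,R)$. The loss $\ell$ takes values in $[0,1]$. In row $i$, the loss pair, the training loss, and the test loss are
$$
\lambda_i=\big(\ell(F,\widetilde Z_{i,0}),\,\ell(F,\widetilde Z_{i,1})\big),\qquad X_i=\lambda_{i,S_i},\qquad Y_i=\lambda_{i,1-S_i}.
$$
The average training loss, population loss, and samplewise e-CMI are
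$$
\hat L=\frac1n\sum_{i=1}^n\mathbb E[X_i],\qquad L_{\mathcal D}=\mathbb E[\ell(F,Z')],\qquad B=\frac1n\sum_{i=1}^n I(\lambda_i;S_i\mid\widetilde Z),
$$
where $Z'\sim\mathcal D$ is independent of $F$.

Let
$$
\pi_i(s)=\mathbb P(S_i=s\mid\lambda_i,\widetilde Z),\qquad \rho_i=2\pi_i(S_i).
$$
Given $\widetilde Z$, the bit $S_i$ is fair, so $2\pi_i$ is the density of the joint law of $(\lambda_i,S_i)$ with respect to the product of its marginals. Thus $I^{\widetilde Z}(\lambda_i;S_i)=\mathbb E[\log\rho_i\mid\widetilde Z]$ by definition. We have $\rho_i>0$ almost surely, and the information density $\log\rho_i$ is integrable because $t\log(2t)$ is bounded on $(0,1]$.

For random variables $V_1,\dots,V_n$, we abbreviate $\langle V\rangle=\frac1n\sum_{i=1}^n\mathbb E[V_i]$. Then
$$
\langle X\rangle=\hat L,\qquad \langle Y\rangle=L_{\mathcal D},\qquad \langle\log\rho\rangle=B. \tag{1}
$$
The middle identity holds because the unused example $\widetilde Z_{i,1-S_i}$ has law $\mathcal D$ and is independent of $(\widetilde Z_S,R)$. When the expectations are conditioned on $\widetilde Z=\tilde z$, we denote the three averages in (1) by $\hat L(\tilde z)$, $L_{\mathrm{test}}(\tilde z)$, and $B(\tilde z)=\frac1n\sum_i I^{\tilde z}(\lambda_i;S_i)$.

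## 2 Average Generalization Bounds

We first state the lemma and then derive the bounds by choosing weights in it. The proofs are collected in Appendix A.

### 2.1 Main Lemma

The lemma bounds a weighted part of the e-CMI from below. The bound depends only on the mean of the weight before and after the training and test losses are exchanged.

**Lemma 1.** *Let $w:[0,1]^2\to[0,1]$ be measurable, and set $\alpha=\langle w(X,Y)\rangle$ and $\beta=\langle w(Y,X)\rangle$. Then*
$$
\big\langle w(X,Y)\log\rho\big\rangle\ \ge\ \alpha\log\frac{2\alpha}{\alpha+\beta}. \tag{2}
$$
*This also holds, for almost every $\tilde z$, when all averages are conditioned on $\widetilde Z=\tilde z$. In either case, the average over rows may be replaced by a single row.*

The reason is that dividing by $\rho_i$ cancels the posterior probability of $S_i$. The two examples in row $i$ then receive equal weight, so training and test losses play the same role.

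### 2.2 Binary KL Bound with Samplewise e-CMI

If several weights sum to one, the corresponding left-hand sides of (2) sum to $B$. For the weights $x$ and $1-x$, the right-hand sides are exactly the two terms of a binary KL divergence. This gives the main theorem.

**Theorem 1 (Binary KL bound [1, Thm. 4]).** *In the CMI setting,*
$$
d\Big(\hat L\,\Big\|\,\frac{\hat L+L_{\mathcal D}}2\Big)\le\frac1n\sum_{i=1}^n I(\lambda_i;S_i\mid\widetilde Z)=B. \tag{3}
$$
*Consequently, $L_{\mathcal D}\le d^{-1}(\hat L,B)$, where*
$$
d^{-1}(q,c)=\sup\Big\{p\in[0,1]:d\Big(q\,\Big\|\,\frac{q+p}2\Big)\le c\Big\}.
$$

The weight $x$ can be replaced by any affine weight, and the supersample can be held fixed. This yields the two refinements of Theorem 1 given in [1].

**Theorem 2 (Disintegrated and affine binary KL bounds [1, Thms. 5 and 10]).** *For an affine map $g:[0,1]^2\to[0,1]$, define*
$$
d_g^{-1}(q,c)=\sup\Big\{p\in[0,1]:d\Big(g(q,p)\,\Big\|\,g\big(\tfrac{q+p}2,\tfrac{q+p}2\big)\Big)\le c\Big\}.
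$$
*In the CMI setting,*
$$
L_{\mathcal D}\le d_g^{-1}(\hat L,B)\qquad\text{and}\qquad L_{\mathcal D}\le\mathbb E\Big[d_g^{-1}\big(\hat L(\widetilde Z),B(\widetilde Z)\big)\Big]. \tag{4}
$$

The choice $g(x,y)=x$ gives [1, Thm. 5], and the choice
$$
g(x,y)=\frac{ax+by-\min(a,b,a+b,0)}{|a|+|b|},\qquad (a,b)\neq(0,0),
$$
gives [1, Thm. 10]. If $\hat L=0$, then $\hat L(\widetilde Z)=0$ almost surely. Since $d(0\,\|\,p/2)=-\log(1-p/2)$, the first choice then yields $L_{\mathcal D}\le\mathbb E[2-2e^{-B(\widetilde Z)}]$, which is [1, Thm. 6].

### 2.3 Recovering Further e-CMI Bounds

The results in this subsection are not needed for Theorems 1 and 2. They show that the elementary approach loses no strength: with three weights, it gives the optimal inequality between $\hat L$, $L_{\mathcal D}$, and $B$. Define
$$
\varphi(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b},\qquad
\Phi(q,p)=\begin{cases}\varphi(q,p),&q+p\le1,\\ \varphi(1-p,1-q),&q+p>1.\end{cases}
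$$

**Theorem 3 (Optimal comparator).** *In the CMI setting,*
$$
\varphi(\hat L,L_{\mathcal D})\le\Phi(\hat L,L_{\mathcal D})\le B. \tag{5}
$$
*For every $n$ and all $q,p\in[0,1]$, there is a learning problem with a $\{0,1\}$-valued loss and an algorithm for which $\hat L=q$, $L_{\mathcal D}=p$, and $B=\Phi(q,p)$.*

Parts of this statement have close precedents. The inequality $\varphi\le B$ is the optimized form of linear bounds under the constraint $e^{\gamma_1}+e^{-\gamma_1\gamma_2}\le2$, and constraints of this type appear in [10, 12]. For zero training loss, an exact identity is given in [10, Thm. 3.3]. The general question of choosing the best comparator is studied in [20].

**Corollary 1 (Square-root, linear, and interpolation bounds [1, Thms. 1–3]).** *In the CMI setting, for both $C=\widetilde Z$ and $C=(\widetilde Z,R)$,*
$$
|L_{\mathcal D}-\hat L|\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{2I^{C}(\lambda_i;S_i)}\le\frac1n\sum_{i=1}^n\sqrt{2I(\lambda_i;S_i\mid C)}. \tag{6}
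$$
*If $\gamma_1,\gamma_2>0$ satisfy $\gamma_1(1-\gamma_2)+(e^{\gamma_1}-1-\gamma_1)(1+\gamma_2^2)\le0$, then*
$$
L_{\mathcal D}\le\gamma_2\hat L+\frac B{\gamma_1}. \tag{7}
$$
*If $\hat L=0$, then $L_{\mathcal D}\le B/\log2$.*

## 3 Comparing the Proofs

We compare our proof of Theorem 1 with the original one and with the two shortest alternatives that we can assemble from the literature.

The first alternative is to run the proof in [1] with subsets of size one from the start. The concentration inequality then reduces to convexity of the exponential function. One still has to introduce $d_\gamma(q\,\|\,p)=\gamma q-\log(1-p+pe^\gamma)$, change measure, move the averages inside $d_\gamma$, and optimize over $\gamma$.

The second alternative uses the inequality $d(\mathbb E_P[V]\,\|\,\mathbb E_Q[V])\le D(P\,\|\,Q)$ for $[0,1]$-valued $V$ [15], in the averaged form of [16, Sec. 4.1]. Here $D$ is the KL divergence. To obtain (3), one takes $V=\lambda_{i,S_i}$, with $P$ the joint law of $(\lambda_i,S_i)$ given $\tilde z$ and $Q$ the product of its marginals. The quoted result then contains all of the analysis. Its proof in [16] enlarges the probability space, turns $V$ into an event, applies data processing, and averages by joint convexity.

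| Proof | Tools used beyond the definitions |
|---|---|
| [1], as written | Donsker–Varadhan formula; comparison with Bernoulli variables; Hoeffding's comparison with a binomial; a binomial moment bound; $\sup_\gamma d_\gamma=d$; joint convexity and Jensen's inequality; monotonicity in the subset size |
| [1], subsets of size one | Donsker–Varadhan formula; convexity of the exponential; $\sup_\gamma d_\gamma=d$; joint convexity and Jensen's inequality |
| Bernoulli reduction [15, 16] | auxiliary randomization; data processing for KL divergence; joint convexity and Jensen's inequality |
| Appendix A.1 | $\log t\le t-1$ |

The savings have three sources. First, using the loss as a weight treats real-valued and binary losses alike, so there is no reduction to Bernoulli variables. Second, the change of measure involves only one bit, so it is a cancellation in a two-term sum. Third, for each weight, one tangent to the logarithm serves all rows and all supersamples, so averaging requires only linearity.

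The Jensen–Shannon bounds of [13, 14] involve smaller information terms but a different comparator. For a fair bit, it is $\frac12d(q\,\|\,\frac{q+p}2)+\frac12d(p\,\|\,\frac{q+p}2)$. Bounding this quantity by $B$ does not by itself imply (3). At $(q,p)=(0,\frac12)$, it equals $\frac34\log\frac43$, whereas the left-hand side of (3) equals $\log\frac43$.

## 4 Discussion and Limitations

The two terms of the binary KL bound come from splitting the information density with the weights $X_i$ and $1-X_i$. Lemma 1 uses only that each $S_i$ is a fair bit given the supersample. It does not use independence between rows, which explains why concentration is unnecessary.

For the same reason, the argument is limited to first moments. It does not reprove the squared bound or the high-probability bounds of [1], where independence between rows matters. It also bypasses the concentration inequality [1, Lemma 2] and gives no new proof of it. Finally, the optimality in Theorem 3 concerns bounds that depend only on $\hat L$, $L_{\mathcal D}$, and $B$. Disintegrated bounds, and bounds with other information terms, can be tighter for a particular algorithm.

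## A Deferred Proofs

Appendix A.1 proves the lemma and the binary KL bounds. Appendix A.2 proves the additional results.

### A.1 Proofs for Sections 2.1 and 2.2

**Proof of Lemma 1.** Write $W_i=w(X_i,Y_i)$. If $\alpha=0$, the $W_i$ vanish almost surely and both sides of (2) are zero. Otherwise, let $c=2\alpha/(\alpha+\beta)$. Summing over the possible values of $S_i$ gives
$$
\mathbb E\Big[\frac{W_i}{\rho_i}\,\Big|\,\lambda_i,\widetilde Z\Big]
=\sum_{s:\,\pi_i(s)>0}\pi_i(s)\,\frac{w(\lambda_{i,s},\lambda_{i,1-s})}{2\pi_i(s)}
\le\frac{w(X_i,Y_i)+w(Y_i,X_i)}2. \tag{8}
$$
On averaging, we get $\langle W/\rho\rangle\le(\alpha+\beta)/2=\alpha/c$. Hence, by $\log t\le t-1$,
$$
\alpha\log c-\langle W\log\rho\rangle=\Big\langle W\log\frac c\rho\Big\rangle\le c\,\Big\langle\frac W\rho\Big\rangle-\alpha\le0. \tag{9}
$$
Since (8) holds for each row and conditionally on $\widetilde Z$, the same steps apply to conditional and single-row averages. ∎

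**Proof of Theorem 1.** Let $\mu=(\hat L+L_{\mathcal D})/2$. By (1) and Lemma 1 with the weights $x$ and $1-x$,
$$
B=\langle X\log\rho\rangle+\langle(1-X)\log\rho\rangle\ \ge\ \hat L\log\frac{\hat L}{\mu}+(1-\hat L)\log\frac{1-\hat L}{1-\mu}=d(\hat L\,\|\,\mu). \tag{10}
$$
In particular, $L_{\mathcal D}$ lies in the set whose supremum is $d^{-1}(\hat L,B)$. ∎

**Proof of Theorem 2.** Let $q=\langle X\rangle$, $p=\langle Y\rangle$, and $\mu=(q+p)/2$. Since $g$ is affine, the weight $w=g$ has $\alpha=g(q,p)$ and $(\alpha+\beta)/2=g(\mu,\mu)$, and likewise for $1-g$. Adding (2) for these two weights gives
$$
d\big(g(q,p)\,\|\,g(\mu,\mu)\big)\le\langle\log\rho\rangle,\qquad\text{so}\qquad p\le d_g^{-1}\big(q,\langle\log\rho\rangle\big).
$$
With unconditional averages, this is the first bound in (4). With conditional averages, it reads $L_{\mathrm{test}}(\tilde z)\le d_g^{-1}(\hat L(\tilde z),B(\tilde z))$. The second bound follows because $\mathbb E[L_{\mathrm{test}}(\widetilde Z)]=L_{\mathcal D}$. ∎

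### A.2 Proofs for Section 2.3

**Proof of Theorem 3.** Let $q=\hat L$, $p=L_{\mathcal D}$, and $k=\langle\min(X,Y)\rangle$. The weights $(x-y)_+$, $(y-x)_+$, and $1-|x-y|$ sum to one. The first two have means $q-k$ and $p-k$, and swapping the arguments exchanges them. The third is symmetric, so its right-hand side in (2) is zero. Adding the three inequalities gives
$$
B\ge\varphi(q-k,p-k).
$$
The function $t\mapsto\varphi(q-t,p-t)$ is continuous on $[0,\min(q,p)]$. It is nondecreasing, because its derivative in the interior is
$$
\log\frac{(q+p-2t)^2}{4(q-t)(p-t)}\ge0.
$$
Let $k_0=(q+p-1)_+$. Since $\min(x,y)\ge\max(0,x+y-1)$ on $[0,1]^2$, we have $0\le k_0\le k\le\min(q,p)$. Evaluating the function at $0$, $k_0$, and $k$ proves (5), as $\varphi(q-k_0,p-k_0)=\Phi(q,p)$.

For the second claim, fix $q,p\in[0,1]$, define $k_0$ as above, and put $a=q-k_0$ and $b=p-k_0$. Let $\mathcal D$ be uniform on $[0,1]$. Let $R=(R_1,R_2)$ take the values $(1,0)$, $(0,1)$, $(1,1)$, and $(0,0)$ with probabilities $a$, $b$, $k_0$, and $1-q-p+k_0$, respectively. The algorithm outputs its training set together with $R$. Its loss at $z$ is $R_1$ if $z$ belongs to that set, and $R_2$ otherwise.

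The entries of $\widetilde Z$ are almost surely distinct, so $(X_i,Y_i)=R$ for every $i$. Thus $\hat L=q$ and $L_{\mathcal D}=p$. By Bayes' rule, $\rho_i$ equals $2a/(a+b)$ when $R=(1,0)$, equals $2b/(a+b)$ when $R=(0,1)$, and equals $1$ otherwise. Therefore $B=\varphi(a,b)=\Phi(q,p)$. ∎

**Proof of Corollary 1.** Let $q_i=\mathbb E[X_i\mid C]$ and $p_i=\mathbb E[Y_i\mid C]$. For either choice of $C$, the bit $S_i$ is fair given $C$. We may therefore define $\pi_i$ with $C$ in place of $\widetilde Z$ and apply (8)–(10) to row $i$, conditionally on $C$. Together with Pinsker's inequality $d(q\,\|\,\mu)\ge2(q-\mu)^2$, this gives
$$
\frac{(p_i-q_i)^2}2\le d\Big(q_i\,\Big\|\,\frac{q_i+p_i}2\Big)\le I^{C}(\lambda_i;S_i).
$$
Since $|L_{\mathcal D}-\hat L|\le\frac1n\sum_i\mathbb E|p_i-q_i|$, the first inequality in (6) follows. The second is Jensen's inequality for the square root.

For (7), put $u=e^{-\gamma_1\gamma_2}$, $v=e^{\gamma_1}$, and $\kappa=e^{\gamma_1}-1-\gamma_1\ge\gamma_1^2/2$. Because $e^{-t}\le1-t+t^2/2$ for $t\ge0$, the assumed constraint implies
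$$
u+v\le2+\gamma_1(1-\gamma_2)+\kappa(1+\gamma_2^2)\le2.
$$
With $q=\hat L$, $p=L_{\mathcal D}$, and $\mu=(q+p)/2$, the inequality $\log t\le t-1$ gives
$$
q\log u+p\log v-\varphi(q,p)=q\log\frac{u\mu}q+p\log\frac{v\mu}p\le(u+v)\mu-q-p\le0.
$$
By (5), it follows that $\gamma_1(p-\gamma_2q)\le\varphi(q,p)\le B$, which is (7).

Finally, if $\hat L=0$, then (5) gives $L_{\mathcal D}\log2=\varphi(0,L_{\mathcal D})\le B$. ∎
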